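\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A Stochastic Maximum Principle With Constraints On The Terminal Law Of Controllable Coordinates For Systems Driven By Multidimensional Teugels Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A maximum principle is proved for systems driven by the Teugels martingales of a multidimensional L\'evy process that has a Gaussian part or infinite L\'evy measure. The control may enter the martingale terms, and its domain may be nonconvex. In addition to finitely many convex expectation constraints, the terminal law of a block of coordinates may be prescribed exactly, or confined to any convex set. This block must obey its own equation and be steered by an unconstrained drift control, either directly or under Kalman's rank condition with state-independent noise. The data are deterministic, with standard growth and Lipschitz conditions on first derivatives, and the jump coefficient is Lipschitz in $L^4$ of the L\'evy measure. No further constraint qualification and no ellipticity is needed. The principle is normal when there is no expectation constraint, and in normal form it is sufficient for the given initial state. Without the law constraint no controllability is needed, and the maximum condition strictly strengthens that of Ma, Meng and Tang where both apply. The theorem fails for every compound Poisson process.
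\end{abstract}

\begin{keyword}
Stochastic optimal control\sep Maximum principle\sep Prescribed terminal law\sep L\'evy processes\sep Teugels martingales.

{\bf MSC 2020}: 93E20\sep 49K45\sep 49Q22\sep 60H10\sep 60G51
\end{keyword}

\end{frontmatter}

\section{Introduction}

Necessary conditions for stochastic optimal control go back to Kushner \cite{Ku} and Bismut \cite{Bi}. Peng \cite{Pe} treated diffusions whose volatility is controlled from a nonconvex domain. He introduced a second-order adjoint process, and he allowed finitely many constraints on expectations of the terminal state. Yong and Zhou \cite{YZ} give a full account.

Tang and Li \cite{TL} carried this program over to jump diffusions. One of their moment estimates for Poisson integrals over short intervals is incorrect; see Song, Tang and Wu \cite{STW}, who obtained a principle for progressive controls. For predictable controls, Ma, Meng and Tang \cite{MMT} recently showed that the quadratic jump term of \cite{TL} does not give a necessary condition. They replace it by the full Taylor remainder of a random field, the conditional cost of the optimal control started from an arbitrary state. Their theorem concerns unconstrained problems with finite L\'evy measure, invertible jump maps and coefficients with many bounded derivatives.

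Nualart and Schoutens \cite{NS1,NS2} developed the Teugels martingales of a L\'evy process and the associated backward stochastic differential equations (BSDEs). Meng and Tang \cite{MT} treated control problems with convex domains in that setting. The starting point of the present paper is the maximum principle stated by Lin \cite[Theorem 4.1]{Lin} for multidimensional Teugels martingales, a nonconvex domain and a constraint $\E G(x_0,x(T))\in Q\subset\R^k$. Its proof uses the same estimate as \cite{TL}, and its quadratic term cannot be kept either. For an example in the spirit of \cite{MMT}, let $dx=v\,d\tilde N$ and $x(0)=0$, where $\tilde N$ is a compensated Poisson process of rate one and $v\in\{0,1\}$. Take the running cost $2v$ and the terminal cost $h(x)=\frac15\cos 5x$. The zero control is optimal because $|h(x+1)-h(x)-h_x(x)|\le2$, but the quadratic condition reads $2-\frac52\ge0$.

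These results allow at most finitely many constraints. Prescribing the terminal law imposes infinitely many equality constraints, and the usual compactness argument for multipliers is then unavailable. For diffusions, Pfeiffer \cite{Pf} and Daudin \cite{Da} obtained optimality conditions for inequality constraints on the law, under qualification conditions. For an exactly prescribed law, Mikami and Thieullen \cite{MiT} proved a duality theorem and derived a forward-backward equation, with additive Brownian noise and convex cost. Tan and Touzi \cite{TT} and Liu and Neufeld \cite{LN} extended the duality to controlled volatility and to jumps, in a weak formulation and under convexity assumptions. Equality of the primal and dual values does not supply a multiplier. In martingale transport a multiplier may indeed fail to exist unless the dual problem is relaxed \cite{BNT}.

This paper proves a maximum principle that goes beyond \cite{Lin} and \cite{MMT} in three respects.

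First, in addition to the expectation constraint, the terminal law of a controllable block of the state may be confined to an arbitrary convex set, for instance a single law. The block is controllable in the sense of Assumption \ref{a:str}, and no other qualification is imposed. The law constraint is represented by a deterministic function $V(t,x)$, which plays the part of a Kantorovich potential, and it does not enter the nontriviality condition. To our knowledge this is the first maximum principle with a prescribed terminal law for controlled, possibly degenerate, diffusion and jump coefficients and a nonconvex control domain.

Secondly, the block may be empty, which gives the problem of \cite{Lin}. Our maximum condition then implies that of \cite{MMT} where both apply, and it rejects controls which that condition accepts. It requires neither a finite L\'evy measure, nor invertible jump maps, nor second derivatives.

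Finally, the conditions in normal form are also sufficient for optimality from the given initial state.

There are restrictions that \cite{Lin} does not state. The jump coefficient must be Lipschitz in $L^4$ of the L\'evy measure, which is automatic if only finitely many Teugels martingales are used. The L\'evy process must not be compound Poisson with drift, and we show that the theorem is false for every such process. Unlike \cite{MMT}, we take the coefficients to be deterministic.

Several ideas in the proof are borrowed. Mixing controls by means of the noise on a short initial interval is taken from \cite{Pf}. The fixed point argument for multipliers is classical \cite{Ha}. Bringing two trajectories together by a drift is the coupling used for Harnack inequalities \cite{Wa}. Comparing adjoint processes with one-sided derivatives of a value function goes back to Zhou; see \cite[Chapter 5]{YZ} and \cite{SW}. A nonlocal remainder after the jump appears in \cite{MMT}.

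Section 2 recalls the Teugels martingales and describes stochastic integrals over short intervals. Section 3 states the problem and proves four lemmas. Section 4 contains the maximum principle, its proof and examples. Section 5 concludes.

\section{Multidimensional Teugels martingales and BSDEs}

Let $X$ be an $\R^n$-valued L\'evy process with Gaussian covariance $\Sigma$ and L\'evy measure $\nu$. Let $(\F_t)$ be its augmented natural filtration, so that $\F_t=\F_{t-}$ for each $t>0$. We write $\E_t=\E[\,\cdot\,|\F_t]$ and $\|\cdot\|_2$ for the norms of $L^2(\PP)$ and $L^2(dt\otimes\PP)$.

\begin{assu}\label{a:noise}
(i) $\int_{|e|\ge1}\exp(\theta|e|)\,\nu(de)<\infty$ for some $\theta>0$. (ii) $\Sigma\ne0$ or $\nu(\R^n)=\infty$.
\end{assu}

By (ii) the law of $X(t)$ has no atoms \cite[Theorem 27.4]{Sa}, so $\F_t$ is atomless for every $t>0$. The L\'evy--It\^o decomposition reads
\[
X(t)=\E X(t)+SW(t)+\int_0^t\!\!\int e\,\tilde N(dr,de).
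\]
Here $W$ is a Brownian motion of dimension $d=\operatorname{rank}\Sigma$, $SS^\top=\Sigma$, and $\tilde N$ is the compensated version of the jump measure $N$.

To $(w,f)\in\R^d\oplus L^2(\nu)$ attach the martingale $(w,W(t))+\int_0^t\int f\,d\tilde N$. The centred coordinate $X_i$ corresponds to the $i$th row of $S$ together with $f(e)=e_i$. The compensated power jump process with multi-index $\bm p$, $|\bm p|\ge2$, corresponds to $(0,e^{\bm p})$. Orthonormalizing these vectors in graded lexicographic order, and discarding zeros, gives vectors $(s_{\bm p},\varpi_{\bm p})$. Each $\varpi_{\bm p}$ is a polynomial without constant term. The attached martingales $H^{\bm p}$ are the \textsl{Teugels martingales}.

These vectors form a basis. Indeed, let $(w,f)$ be orthogonal to all of them. The signed measure $|e|^2f(e)\nu(de)$ has an exponential moment and all its moments vanish. Hence $f=0$, and then $Sw=0$ and $w=0$. Consequently, for a predictable square integrable process $Z=(Z^{\bm p})$ with values in $(l^2)^m$,
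\[
Z\,dH:=\sum_{\bm p}Z^{\bm p}dH^{\bm p}=Z^WdW+\int Z^N(e)\,\tilde N(dt,de),\qquad
Z^W=\sum_{\bm p}Z^{\bm p}s_{\bm p}^\top,\quad Z^N=\sum_{\bm p}Z^{\bm p}\varpi_{\bm p},
\]
and $Z\mapsto(Z^W,Z^N)$ is a surjective isometry. The standard existence theorem for BSDEs with jumps \cite{TL,NS2} therefore takes the following form.

\begin{lem}\label{l:bsde}
Let $\xi\in L^2(\F_T)$. Let $f(t,p,q)$ be progressive and uniformly Lipschitz in $(p,q)\in\R^m\times(l^2)^m$, with $\|f(\cdot,0,0)\|_2<\infty$. Then $-dp=f(t,p,q)\,dt-q\,dH$, $p(T)=\xi$, has a unique solution with $p$ adapted and c\`adl\`ag, $q$ predictable, and $\E\sup_t|p(t)|^2+\E\int_0^T\|q\|^2dt<\infty$.
\end{lem}

The next lemma replaces the higher moment estimates of \cite{TL,Lin}. We write $\mathcal N$ for the standard Gaussian law on $\R^d$.

\begin{lem}\label{l:short}
Fix $t>0$, and let $s=t-\ve$ with $\ve\downarrow0$. Let $z\in L^2(\F_t;\R^j)$ and $\zeta\in L^2(\F_t;(l^2)^j)$. Suppose that
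\[
z_\ve=z_\ve^-+\int_s^tf_\ve\,dr+\int_s^t\zeta_\ve\,dH,\qquad
\E|z_\ve^--z|^2+\E\int_s^t\big(|f_\ve|^2+\ve^{-1}\|\zeta_\ve-\zeta\|^2\big)dr\to0,
\]
where $z^-_\ve$ is $\F_s$-measurable and the integrands are predictable. Put $\xi_\ve=(z_\ve-z_\ve^-)/\sqrt\ve$. For a Borel set $E$ with $\nu(E)<\infty$, put $\Omega_\ve=\{N((s,t]\times E)\ge1\}$.

(a) $\lim_{M\to\infty}\limsup_{\ve}\E[(|\xi_\ve|^2-M)^+;\Omega_\ve^c]\le2\,\E\int_{E^c}|\zeta^N|^2d\nu$.

(b) Let $\phi$ be an $\F_t$-measurable random function on $\R^j$ that is bounded and Lipschitz with deterministic constants. Then $\E\phi(\xi_\ve)\to\E\int\phi(\zeta^Ww)\,\mathcal N(dw)$.

(c) Let $f:\R^j\to[-\infty,\infty)$ be upper semicontinuous with $f\le C(1+|\cdot|^2)$. Let $F_\ve\in\F_s$ and $1_{F_\ve}\to1_F$ in probability. Then
\[
\limsup_\ve\ \ve^{-1}\E[f(z_\ve);F_\ve\cap\Omega_\ve]\le\E\Big[\int_Ef(z+\zeta^N(e))\,\nu(de);F\Big].
\]
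\end{lem}

Proof. Since $\F_t=\F_{t-}$, the variables $\bar\zeta=\E_s\zeta$ tend to $\zeta$ in $L^2$. With $w_\ve=(W(t)-W(s))/\sqrt\ve$, the isometry gives
\[
z_\ve-z_\ve^-=\sqrt\ve\,\bar\zeta^Ww_\ve+\int_s^t\!\!\int_E\bar\zeta^NdN+\int_s^t\!\!\int_{E^c}\bar\zeta^Nd\tilde N+r_\ve,\qquad \E|r_\ve|^2=o(\ve).
\]
The second term vanishes off $\Omega_\ve$. The third has second moment $\ve\,\E\int_{E^c}|\zeta^N|^2d\nu+o(\ve)$. The variables $|\bar\zeta^Ww_\ve|^2$ are uniformly integrable, because $w_\ve$ is independent of $\bar\zeta$. This proves (a).

As $\PP(\Omega_\ve)\to0$ and $E$ is arbitrary, it also follows that $\xi_\ve-\zeta^Ww_\ve\to0$ in probability. The variable $w_\ve$ is independent of $\F_{t-\ve}$, and these $\sigma$-fields generate $\F_t$. So the random function $w\mapsto\phi(\zeta^Ww)$ and the vector $w_\ve$ converge jointly in law, in $C(\R^d)\times\R^d$, to an independent couple. Evaluation is continuous, and (b) follows.

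For (c) we may assume $\nu(E)>0$, so that $\PP(\Omega_\ve)\sim\ve\nu(E)$. Work under $\PP(\cdot\,|\Omega_\ve)$. The first and third terms above are independent of $\Omega_\ve$, so they tend to zero in $L^2$, and so does $r_\ve$. The jumps in $E$ after the first contribute $O(\ve)$ to the second moment. The first jump is independent of $\F_s$ and has law $\nu_E=\nu(\cdot\cap E)/\nu(E)$. Hence the law of $(1_{F_\ve},z_\ve)$ converges, with its second moments, to the law of $(1_F,z+\zeta^N(e))$ under $\PP\otimes\nu_E$. The portmanteau theorem, applied to $C(1+|z_\ve|^2)-1_{F_\ve}f(z_\ve)\ge0$, gives (c). $\Box$

\section{Problem, notation and preliminary lemmas}

Split the state as $x=(x',x'')\in\R^{m'}\times\R^{m-m'}$, and split other $m$-vectors in the same way. Split the control as $v=(a,b)\in\mathcal U=\R^{m_a}\times\mathcal U_0$, where $\mathcal U_0$ is any nonempty Borel subset of a Euclidean space. The case $m'=m_a=0$ is allowed. The system is
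\begin{equation}\label{state}
dx(t)=g(x(t-),v(t))\,dt+\sum_{\bm p}\gamma^{\bm p}(x(t-),v(t))\,dH^{\bm p}(t),\qquad x(0)=x_0.
\end{equation}
We write $\sigma=\gamma^W$ and $c=\gamma^N$ for its diffusion and jump coefficients. Left limits are understood in all integrands below. A control is \textsl{admissible} if it is predictable, takes values in $\mathcal U$ and satisfies $\|v\|_2<\infty$. The problem is to minimize
\[
J(v,x_0)=\E\int_0^T\ell(x(t),v(t))\,dt+\E h(x_0,x(T))
\]
over $x_0$ and admissible $v$, subject to
\begin{equation}\label{cons}
x_0\in D\subset\R^m,\qquad \E G(x_0,x(T))\in Q\subset\R^k,\qquad \Law(x'(T))\in\mathcal M .
\end{equation}
Here $\mathcal M$ is a set of probability measures on $\R^{m'}$, and $k=0$ is allowed. The constraints of \cite{Lin} correspond to $m'=0$ and $D=\R^m$.

\begin{assu}\label{a:reg}
Write $z=(x,a)$. The maps $g$, $\ell$ and the $(l^2)^m$-valued map $\gamma$ are continuous in $(x,v)$ and differentiable in $z$. The derivatives $g_z,\gamma_z$ are bounded and Lipschitz in $z$, uniformly in $b$. Moreover
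\begin{gather}
|g|+\|\gamma\|+|\ell_z|+|\ell|^{1/2}\le C(1+|z|+|b|),\qquad
|\ell_z(\bar z,b)-\ell_z(z,b)|\le C(1+|z|+|b|)\,|\bar z-z|,\nonumber\\
\|c(\bar z,b)-c(z,b)\|_{L^4(\nu)}\le C|\bar z-z|.\label{L4}
\end{gather}
The maps $h,G$ are continuously differentiable with gradients of linear growth, and $h_x,G_x$ are uniformly Lipschitz in $x$.
\end{assu}

\begin{assu}\label{a:str}
The sets $D$, $Q$ and $\mathcal M$ are convex. If $m'>0$, then
\[
g'(x,v)=Ax'+Ba+g_0(b),\qquad \gamma'(x,v)=\gamma'(x',b),
\]
where $A,B$ are constant matrices, $B$ is injective, and one of the following holds:

(I) $B$ is the identity matrix;

(II) $\operatorname{rank}[B,AB,\dots,A^{m'-1}B]=m'$, and $\gamma'$ depends only on $b$.
\end{assu}

Condition \eqref{L4} follows from the others if only finitely many $\gamma^{\bm p}$ depend on $z$, since $\varpi_{\bm p}\in L^4(\nu)$. A further drift $Bf(x,b)$ in the equation of $x'$ is covered by taking $a+f(x,b)$ as the new control, if $f$ satisfies the conditions imposed on $g$. The sets need not be closed or have interior points. If $\mathcal M$ is not convex, it can be replaced by the single law of the optimal $x'(T)$.

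A \textsl{pair} on $[t,\tau]$ is an admissible control $v$ together with a solution $x$ of the differential equation in \eqref{state} on $[t,\tau]$, with $x(t)\in L^2(\F_t)$. The usual estimates give $\E\sup|x|^2\le C(1+\|x(t)\|_2^2+\|v\|_2^2)$. In this norm $x$ is Lipschitz in $x(t)$ and continuous in $v$. A pair on $[t,T]$ with $\Law(x'(T))\in\mathcal M$ is called a \textsl{tail}.

We first construct variations that leave $x'(T)$ unchanged. A \textsl{steering function} is a Lipschitz map $\chi:[0,T]\to\R^{m'\times m'}$ such that
\[
\dot\chi=A\chi+B\beta,\qquad\chi(T)=0,
\]
for some bounded Borel matrix function $\beta$. In case (I) we also require $\chi(r)$ to be a multiple of the identity. In both cases $\chi$ commutes with the components of $\gamma'_{x'}$.

\begin{lem}\label{l:var}
Let $(x,v)$ be a pair on $[t,T]$, let $\chi$ be a steering function, and let $\eta(t)\in L^2(\F_t;\R^m)$. Put
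\[
\bar x=x+(\chi\eta',\eta''),\qquad \bar v=v+(\beta\eta',0),
\]
where $\eta$ solves
\begin{equation}\label{eta}
\begin{aligned}
d\eta'&=\Big(\int_0^1\gamma'_{x'}(x'+\theta\chi\eta',b)\,d\theta\Big)\eta'\,dH,\\
d\eta''&=[g''(\bar x,\bar v)-g''(x,v)]\,dr+[\gamma''(\bar x,\bar v)-\gamma''(x,v)]\,dH .
\end{aligned}
\end{equation}
Then $(\bar x,\bar v)$ is a pair and $\bar x'(T)=x'(T)$. Zero solves \eqref{eta}, and any two solutions satisfy
\begin{equation}\label{etaest}
\E_t\sup_{r\ge t}|\eta_1(r)-\eta_2(r)|^j\le C_\chi|\eta_1(t)-\eta_2(t)|^j,\qquad j=2,4 .
\end{equation}
\end{lem}

Proof. In case (II) the first coefficient in \eqref{eta} is zero. In case (I) it equals $\chi^{-1}[\gamma'(x'+\chi\eta',b)-\gamma'(x',b)]$ where $\chi\neq0$, and the limit of this expression where $\chi=0$. So all coefficients vanish at $\eta=0$ and are uniformly Lipschitz in $\eta$. By \eqref{L4} their jump parts are also Lipschitz in $L^4(\nu)$. Existence and uniqueness follow. Estimate \eqref{etaest} follows from the Burkholder--Davis--Gundy inequality, Kunita's inequality \cite[Theorem 4.4.23]{Ap} and Gronwall's lemma. The product rule gives
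\[
d(\chi\eta')=(A\chi\eta'+B\beta\eta')\,dr+[\gamma'(\bar x',b)-\gamma'(x',b)]\,dH,
\]
so $(\bar x,\bar v)$ is a pair. $\Box$

Fix the steering function
\[
\chi_0(r)=(T-r)I\quad\text{in case (I)},\qquad
\chi_0(r)=e^{Ar}\int_r^Te^{-As}BB^\top e^{-A^\top s}ds\quad\text{in case (II)}.
\]
It is invertible for $r<T$. Thus for $t<T$ and $\xi\in L^2(\F_t;\R^m)$ we can take $\chi=\chi_0$ and choose $\eta(t)$ so that $\bar x(t)=\xi$. We then say that $(\bar x,\bar v)$ \textsl{tracks} $(x,v)$ from $\xi$. Tracking a tail gives a tail. If $\xi=x(t)$, it gives $(x,v)$ itself. Restricted to a later interval, a tracking pair tracks $(x,v)$ from its current state.

Let two pairs track $(x,v)$ from $\xi_1$ and $\xi_2$ at a time $t\le T_0<T$. By \eqref{etaest}, their values of $\int_t^T\ell\,dr$, $\int_t^T|v|^2dr$, $h(x_0,\cdot)$ and $G(x_0,\cdot)$ differ in $L^1(\PP)$ by at most
\begin{equation}\label{lip}
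C_{T_0}\big(1+|x_0|+\|v\|_2+\|x(t)\|_2+\|\xi_1\|_2+\|\xi_2\|_2\big)\,\|\xi_1-\xi_2\|_2 .
\end{equation}

Next let $(y,u)$ be a pair on $[0,T]$ with $y(0)=y_0$, and let $(\lambda,\mu)\in\R\times\R^k$. Put
\[
\Theta=\lambda h+(\mu,G),\qquad L_t(x,v)=\int_t^T\lambda\ell(x,v)\,dr+\Theta(y_0,x(T)),\qquad
\Ham^0=\lambda\ell+(p'',g'')+(q'',\gamma'').
\]
Given a steering function $\chi$, Lemma \ref{l:bsde} solves in turn
\begin{align}
-dp''&=\Ham^0_{x''}\,dr-q''dH,& p''(T)&=\Theta_{x''}(y_0,y(T)),\label{p2}\\
-d\pi^\chi&=\big[\chi^\top\Ham^0_{x'}+\beta^\top\Ham^0_a+(\gamma'_{x'})^\top Z\big]dr-Z\,dH,& \pi^\chi(T)&=0,\label{pi}
\end{align}
where derivatives are evaluated along $(y,u)$. Define
\begin{gather*}
\Gamma^\chi(t)=\E_t\Big[1+\sup_{r\le T}\big(|y|^2+|p''|^2+|\pi^\chi|^2\big)+\int_0^T\big(|u|^2+\|q''\|^2+\|Z\|^2\big)dr\Big],\\
\psi(\xi)=|\xi|^2\wedge|\xi|,\qquad R(\Gamma,\xi)=|\xi|^2+\sqrt\Gamma\,\psi(\xi).
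\end{gather*}

\begin{lem}\label{l:exp}
The variation $(\bar x,\bar v)$ of $(y,u)$ given by Lemma \ref{l:var} satisfies
\[
\Big|\E_t[L_t(\bar x,\bar v)-L_t(y,u)]-(\pi^\chi(t),\eta'(t))-(p''(t),\eta''(t))\Big|\le C\,R(\Gamma^\chi(t),\eta(t)),
\]
where $C$ does not depend on $t$ or $\eta(t)$.
\end{lem}

Proof. For an increment $\zeta$ of $z$, the first-order Taylor remainders of $g$ and $\gamma$ are at most $C\psi(\zeta)$. That of $\ell$ is at most $C|\zeta|^2+C(1+|z|+|b|)\psi(\zeta)$. Also $\bar x(T)-y(T)=(0,\eta''(T))$. By It\^o's formula for $(p'',\eta'')$, the conditional cost difference equals
\[
(p''(t),\eta''(t))+\E_t\int_t^T\big[\Ham^0(\bar x,\bar v)-\Ham^0(y,u)-(\Ham^0_{x''},\eta'')\big]dr+O\big(\E_t|\eta''(T)|^2\big).
\]
The linear part of the integrand is $(\chi^\top\Ham^0_{x'}+\beta^\top\Ham^0_a,\eta')$. By It\^o's formula for $(\pi^\chi,\eta')$, its contribution differs from $(\pi^\chi(t),\eta'(t))$ by at most $C\E_t\int_t^T\|Z\|\psi(\eta)\,dr$. The total error is therefore at most
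\[
C\E_t\sup|\eta|^2+C\E_t\int_t^T\big(1+|y|+|u|+|p''|+\|q''\|+\|Z\|\big)\psi(\eta)\,dr .
\]
The two cases of \eqref{etaest} give $\E_t\sup\psi(\eta)^2\le C\psi(\eta(t))^2$. The Cauchy--Schwarz inequality completes the proof. $\Box$

We also need variations that preserve laws only. Let $0<t<T$. Since $\F_t$ is atomless, each event of positive probability in $\F_t$ carries an $\F_t$-measurable random element with any given conditional law on a Polish space. Let $\tilde X$ be an $\F_t$-measurable path on $[0,t]$ distributed as $X|_{[0,t]}$, and continue it after $t$ by the increments of $X$. Write a pair on $[t,\tau]$ as a nonanticipative Borel functional of $X$, and substitute $\tilde X$ for $X$. We call the result its \textsl{copy}. The copy has the same law. It is again a pair, because it is adapted and the driving martingales have the same increments after $t$. For the same reason copying commutes with tracking. Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

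\begin{lem}\label{l:mix}
Let $(x_i,v_i)$ be finitely many pairs on $[t,\tau]$ with $t>0$, and let $(\theta_i)$ be a probability vector. For $\xi\in L^2(\F_t;\R^m)$ and $\ve>0$ there is a pair $(\tilde x,\tilde v)$ with law $\sum_i\theta_i\Law(x_i,v_i)$ such that
\[
\|\tilde x(t)-\xi\|_2\le\mathcal W_2\big(\Law(\tilde x(t)),\Law(\xi)\big)+\ve .
\]
\end{lem}

Proof. Take a finitely valued $\F_t$-measurable $\xi_0$ with $\|\xi_0-\xi\|_2\le\ve/2$. By gluing, there is a law of triples $(z,i,w)$ with the following properties: $z$ is distributed as $\xi_0$; $(i,w)$ has law $\theta\otimes\Law(X|_{[0,t]})$; and $(z,x_i(t)(w))$ is an optimal coupling. On each event $\{\xi_0=z\}$ choose an $\F_t$-measurable $(I,\tilde X)$ with the conditional law of $(i,w)$ given $z$. On $\{I=i\}$ let $(\tilde x,\tilde v)$ be the copy of $(x_i,v_i)$. The triangle inequality gives the bound. $\Box$

The last lemma is standard dynamic programming, stated so as to allow the value $-\infty$. Call a control on $(t,\tau]$ \textsl{elementary} if it equals $\sum_i1_{F_i}w_i$, where $(F_i)$ is a finite partition in $\F_t$ and the controls $w_i$ are bounded and predictable for the filtration of $X(\cdot)-X(t)$. Elementary controls are dense for $\|\cdot\|_2$. Indeed, finitely valued controls are dense, and their level sets can be approximated from the algebra generated by $\F_t$ and the predictable sets of the increments.

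\begin{lem}\label{l:dp}
Let $f(x,v)$ and $\varphi(x)$ be continuous with at most quadratic growth. For a pair on $[t,\tau]$ put $K=\int_t^\tau f(x,v)\,dr+\varphi(x(\tau))$. Let $U(t,\xi)$ be the infimum of $\E K$ over pairs with $x(t)=\xi\in\R^m$. Then $U(t,\cdot)$ is upper semicontinuous, and $U(t,x(t))\le\E_tK$ for every pair. For $\xi\in L^2(\F_t;\R^m)$, the infimum of $\E K$ over pairs with $x(t)=\xi$ equals $\E U(t,\xi)$.
\end{lem}

Proof. For a control $w$ like the $w_i$ above, let $K_w(\xi)$ be the expected cost from $\xi\in\R^m$. It is continuous with quadratic growth. Put $U^0=\inf_wK_w$. For an elementary control, independence gives $\E_tK=\sum_i1_{F_i}K_{w_i}(x(t))\ge U^0(x(t))$. By density the inequality holds for every pair, so $U(t,\cdot)=U^0$. By Lindel\"of's property, $U^0=\inf_iK_{w_i}$ for some sequence $(w_i)$. Choosing the best of $w_1,\dots,w_j$ as a function of $\xi$ costs $\E\min_{i\le j}K_{w_i}(\xi)$, which decreases to $\E U^0(\xi)$. $\Box$

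\section{The adjoint equation and the maximum principle}

The Hamiltonian is
\[
\Ham(x,v,\lambda,p,q)=\lambda\ell(x,v)+(p,g(x,v))+\sum_{\bm p}(q^{\bm p},\gamma^{\bm p}(x,v)).
\]
Along a triplet $(y_0,y,u)$ we consider the adjoint equation on the half-open interval:
\begin{equation}\label{adj}
-dp(t)=\Ham_x(y(t),u(t),\lambda,p(t),q(t))\,dt-\sum_{\bm p}q^{\bm p}(t)\,dH^{\bm p}(t),\qquad 0\le t<T.
\end{equation}
For $v\in\mathcal U$, let $\triangle\Ham(t;v)$, $\triangle\sigma(t;v)$ and $\triangle c(t;v,e)$ be the increments of $\Ham$, $\sigma$ and $c$ when $u(t)$ is replaced by $v$. After a jump of $X$ of size $e$ at time $t$, the state and the adjoint process would equal
\[
\hat y(t,e)=y(t-)+c(y(t-),u(t),e),\qquad \hat p(t,e)=p(t-)+\sum_{\bm p}q^{\bm p}(t)\varpi_{\bm p}(e).
\]

A \textsl{potential} is a deterministic function $V:[0,T)\times\R^m\to[-\infty,\infty)$ that is upper semicontinuous in $x$ and satisfies $V(t,x)\le C_{T_0}(1+|x|^2)$ for $t\le T_0<T$. Where $V(t,y)$ is finite, we define its Weierstrass excess and its upper second derivative by
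\[
\mathcal E_t(y,p,\xi)=V(t,y+\xi)-V(t,y)-(p,\xi),\qquad
\mathcal P_t(y,p,\xi)=\limsup_{\rho\downarrow0,\ \bar\xi\to\xi}2\rho^{-2}\mathcal E_t(y,p,\rho\bar\xi).
\]
The function $\mathcal P_t$ takes the place of the second-order adjoint process.

\begin{theorem}\label{main}
Let Assumptions \ref{a:noise}, \ref{a:reg} and \ref{a:str} hold, and let $(y_0,y,u)$ be an optimal triplet. Then there are $\lambda\ge0$, $\mu\in\R^k$, processes $(p,q)$ and a potential $V$ with the following properties, where $\Theta=\lambda h+(\mu,G)$.

1) Nontriviality: $\lambda^2+|\mu|^2=1$. In particular $\lambda=1$ if $k=0$, whatever $\mathcal M$ is.

2) Adjoint equation: $(p,q)$ solves \eqref{adj}. It has the integrability of Lemma \ref{l:bsde} on each $[0,T_0]$ with $T_0<T$, and $(p'',q'')$ has it on $[0,T]$. Moreover
\begin{equation}\label{ends}
p''(T)=\Theta_{x''}(y_0,y(T)),\qquad
\big(p(0)+\E\Theta_{x_0}(y_0,y(T)),\,x_0-y_0\big)\ge0\quad\forall x_0\in D.
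\end{equation}

3) Potential inequality: every pair on $[s,t]$ with $t<T$ satisfies
\begin{equation}\label{sub}
V(s,x(s))\le\E_s\Big[\int_s^t\lambda\ell(x,v)\,dr+V(t,x(t))\Big].
\end{equation}
For $(y,u)$ the two sides are integrable and equal.

4) Maximum condition: for a.e.\ $t$, almost surely, $\sup_{\xi\ne0}|\xi|^{-2}\mathcal E_t(y(t),p(t),\xi)<\infty$ and, for all $v\in\mathcal U$,
\begin{equation}\label{max}
\triangle\Ham(t;v)+\frac12\int\mathcal P_t\big(y(t),p(t),\triangle\sigma(t;v)w\big)\,\mathcal N(dw)
+\int\mathcal E_t\big(\hat y(t,e),\hat p(t,e),\triangle c(t;v,e)\big)\,\nu(de)\ge0 .
\end{equation}
Both integrals are well defined and finite.

5) Transversality: $(\mu,z-\E G(y_0,y(T)))\le0$ for all $z\in Q$, and every tail $(x,v)$ satisfies
\begin{equation}\label{trans}
\limsup_{t\uparrow T}\E V(t,x(t))\le\E\Theta(y_0,x(T)),\qquad\text{while}\qquad
\lim_{t\uparrow T}\E V(t,y(t))=\E\Theta(y_0,y(T)).
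\end{equation}

Conversely, let a triplet satisfy \eqref{cons}, and let 3) and 5) hold with some $\lambda>0$, $\mu$ and potential $V$. Then it is optimal among the triplets that satisfy \eqref{cons} and start from $y_0$.
\end{theorem}

Formally, \eqref{trans} says that $V(T,\cdot)-\Theta$ is a function of $x'$ that is normal to $\mathcal M$. No such function is asserted to exist; see Example 4.1.

\medskip
\noindent\textbf{Proof}

\textsl{Step 1. The finite-dimensional multipliers.} For a pair on $[0,T]$ let $\mathbf J(x,v)\in\R^{1+k}$ consist of its cost and of $\E G(x(0),x(T))$. Put $\mathbf J^*=\mathbf J(y,u)$. Let $\mathcal S$ be the set of tails on $[0,T]$ with $x(0)=y_0$. For $(x,v)\in\mathcal S$ and $\xi\in\R^m$, let $(x^\xi,v^\xi)$ track $(x,v)$ from $y_0+\xi$. Apply Lemma \ref{l:exp} to each component of $\mathbf J$, and use the smoothness of $h,G$ in $x_0$. This gives a matrix $M$ with
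\[
\mathbf J(y^\xi,u^\xi)=\mathbf J^*+M\xi+o(|\xi|).
\]
Consider the convex sets
\[
\mathcal K=M(D-y_0)+\operatorname{conv}\big(\mathbf J(\mathcal S)-\mathbf J^*\big),\qquad
\mathcal C=(-\infty,0)\times\big(Q-\E G(y_0,y(T))\big).
\]
We claim that $0$ is not an interior point of $\mathcal K-\mathcal C$.

Suppose that it is. Take a simplex $\Delta\subset\mathcal K-\mathcal C$ with $0$ in its interior. Represent its vertices and interpolate. We obtain $(x_i,v_i)\in\mathcal S$, $1\le i\le j$, and affine functions of $w\in\Delta$, namely $\xi(w)\in D-y_0$, a probability vector $\theta(w)$ and $\mathbf z(w)\in\mathcal C$, such that
\[
M\xi(w)+\sum_i\theta_i(w)\big(\mathbf J(x_i,v_i)-\mathbf J^*\big)=w+\mathbf z(w).
\]
For $\rho\in(0,1)$ put, with $\xi=\xi(w)$,
\[
\mathbf J_\rho(w)=(1-\rho)\mathbf J(y^{\rho\xi},u^{\rho\xi})+\rho\sum_i\theta_i(w)\mathbf J(x_i^{\rho\xi},v_i^{\rho\xi}).
\]
Then $\mathbf J_\rho(w)=\mathbf J^*+\rho(w+\mathbf z(w))+o(\rho)$, uniformly on $\Delta$.

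We now realize this mixture approximately. Given $t_0\in(0,T/2)$, choose independent $\F_{t_0}$-measurable elements $\mathsf U$ and $\tilde X$, where $\mathsf U$ is uniform on $[0,1]$ and $\tilde X$ is distributed as $X|_{[0,t_0]}$. Follow $(y^{\rho\xi},u^{\rho\xi})$ until $t_0$. Cut $[0,1]$ into consecutive intervals of lengths $1-\rho,\rho\theta_1(w),\dots,\rho\theta_j(w)$. According to the interval that contains $\mathsf U$, track the copy of $(y,u)$ or of $(x_i,v_i)$ from the current state. The resulting pair starts in $D$. The law of its $x'(T)$ is exactly a convex combination of members of $\mathcal M$.

By \eqref{lip}, its value $\mathbf J_{\rho,t_0}(w)$ is continuous in $w$. The copy of $(x_i^{\rho\xi},v_i^{\rho\xi})$ also tracks the copy of $(x_i,v_i)$, and likewise for $(y,u)$. All the starting points at time $t_0$ tend to $y_0+\rho\xi$ in $L^2$ as $t_0\downarrow0$, uniformly in $w$. So \eqref{lip} gives $\mathbf J_{\rho,t_0}\to\mathbf J_\rho$ uniformly. Choose $\rho$ and then $t_0$ so small that
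\[
w\mapsto w+\mathbf z(w)-\rho^{-1}\big(\mathbf J_{\rho,t_0}(w)-\mathbf J^*\big)
\]
maps $\Delta$ into itself. Brouwer's theorem gives a fixed point, at which $\mathbf J_{\rho,t_0}(w)=\mathbf J^*+\rho\mathbf z(w)$. The corresponding pair satisfies \eqref{cons} and has a strictly smaller cost. This contradiction proves the claim.

Hence some unit vector $(\lambda,\mu)$ has nonnegative scalar product with every element of $\mathcal K-\mathcal C$. Both summands of $\mathcal K$ contain $0$, and so does the closure of $\mathcal C$. We obtain $\lambda\ge0$, the first inequality in 5), and
\begin{gather}
\E L_0(x,v)\ge\E L_0(y,u)\qquad\forall(x,v)\in\mathcal S,\label{lag}\\
\big((\lambda,\mu),M(x_0-y_0)\big)\ge0\qquad\forall x_0\in D.\label{init}
\end{gather}
Optimality will be used from now on only through these inequalities.

\textsl{Step 2. The adjoint process.} Define $(p'',q'')$ by \eqref{p2}. Let $\chi$ be a steering function with $\chi(t)=0$. Apply Lemma \ref{l:var} to $(y,u)$ with $\eta(t)=(\rho\xi,0)$, where $\xi$ is bounded and $\F_t$-measurable. Then $\bar x(t)=y(t)$, so this variation, preceded by $(y,u)$, belongs to $\mathcal S$. By \eqref{lag} and Lemma \ref{l:exp}, $\rho\,\E(\pi^\chi(t),\xi)\ge-C\rho^2$ for all real $\rho$. Thus $\pi^\chi(t)=0$.

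Define $p'=(\chi_0^\top)^{-1}\pi^{\chi_0}$ on $[0,T)$, and write $-dp'=\mathsf f\,dr-q'dH$. For any steering function $\chi$ and any $t<T$, the function $\chi-\chi_0\,\chi_0(t)^{-1}\chi(t)$ is a steering function that vanishes at $t$. By linearity of \eqref{pi},
\[
\pi^\chi(t)=\chi(t)^\top p'(t).
\]
Both sides are c\`adl\`ag, so they are indistinguishable on $[0,T)$. Comparing martingale parts gives $Z=\chi^\top q'$. Comparing drifts then gives
\begin{equation}\label{drift}
\chi^\top(\Ham_{x'}-\mathsf f)+\beta^\top\Ham_a=0\qquad dr\otimes\PP\text{-a.e.},
\end{equation}
because $\Ham_{x'}=\Ham^0_{x'}+A^\top p'+(\gamma'_{x'})^\top q'$ and $\Ham_a=\Ham^0_a+B^\top p'$.

Fix $r_0<T$. There is a steering function with $\chi(r_0)=0$ whose $\beta$ is continuous at $r_0$ and equals $B^\top$ there. In case (I) take $\chi(r)=(r-r_0)(T-r)(T-r_0)^{-1}I$. In case (II) take $\beta=B^\top$ up to time $(r_0+T)/2$, and then steer each column of $\chi$ to zero. Use \eqref{drift} for this $\chi$ and for $\chi_0$, whose control we call $\beta_0$. Elimination yields
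\[
\big[\beta^\top-\chi^\top(\chi_0^\top)^{-1}\beta_0^\top\big]\Ham_a=0 .
\]
Near $r_0$ the matrix is close to $B$, hence injective. Therefore $\Ham_a=0$ and $\mathsf f=\Ham_{x'}$ almost everywhere near $r_0$, and so on $[0,T)$. Since $\Ham_{x''}=\Ham^0_{x''}$, equation \eqref{adj} holds.

Put $\Gamma=\Gamma^{\chi_0}$ and let $t\le T_0<T$. Then $|y(t)|^2+|p(t)|^2\le C_{T_0}\Gamma(t)$. By Lemma \ref{l:exp}, the pair that tracks $(y,u)$ from $y(t)+\xi$ satisfies
\begin{equation}\label{track}
\big|\E_t[L_t(\bar x,\bar v)-L_t(y,u)]-(p(t),\xi)\big|\le C_0R(\Gamma(t),\xi),
\end{equation}
where $C_0$ depends on $T_0$. At $t=0$ this shows that $((\lambda,\mu),M\xi)=(p(0)+\E\Theta_{x_0}(y_0,y(T)),\xi)$. So \eqref{init} gives \eqref{ends}.

\textsl{Step 3. Approximate multipliers for the law constraint.} Put $\mathsf d(x,\bar x)=|(1+|x|)x-(1+|\bar x|)\bar x|$. The identity
\[
2(|x|x-|\bar x|\bar x)=(|x|+|\bar x|)(x-\bar x)+(|x|-|\bar x|)(x+\bar x)
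\]
and its scalar product with $x-\bar x$ give
\[
\tfrac12|x-\bar x|^2\le\mathsf d(x,\bar x)\le(1+|x|+|\bar x|)|x-\bar x|.
\]
Let $\mathbb M$ be the space of finite signed measures on $\R^m$ with total mass zero and finite absolute second moment. Norm it by $\|\mathsf m\|=\sup\int\varphi\,d\mathsf m$, the supremum being over functions that are $1$-Lipschitz for $\mathsf d$. By the Kantorovich--Rubinstein theorem \cite[Chapter 5]{Vi}, the norm of a difference of two laws is their transport cost for $\mathsf d$. In particular $\mathcal W_2^2(\mathsf m_1,\mathsf m_2)\le2\|\mathsf m_1-\mathsf m_2\|$, and convergence in $\mathcal W_2$ implies convergence in norm. Finitely supported measures are dense in $\mathbb M$. So every continuous linear functional $\Lambda$ is integration against $\varphi(x)=\Lambda(\delta_x-\delta_0)$, which is continuous with quadratic growth.

Fix $\tau\in(0,T)$ and $\ve>0$. Take any pair $(x_1,v_1)$ on $[0,\tau]$ with $x_1(0)=y_0$, and any tail $(x_2,v_2)$ on $[\tau,T]$. The two need not meet. Attach to them the point $(l,\mathsf e,\mathsf m)\in\R\times\R\times\mathbb M$ given by
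\begin{gather*}
l=\E\int_0^\tau\lambda\ell(x_1,v_1)\,dr+\E L_\tau(x_2,v_2)-\E L_0(y,u),\\
\mathsf e=\|v_1\|_2^2+\|v_2\|_2^2-\|u\|_2^2,\qquad
\mathsf m=\Law(x_1(\tau))-\Law(x_2(\tau)).
\end{gather*}
Let $\mathcal Z$ be the set of these points. It contains the origin.

The closure of $\mathcal Z$ is convex. Indeed, tails can be mixed exactly, by Lemma \ref{l:mix} and the convexity of $\mathcal M$. To mix pairs on $[0,\tau]$, apply that lemma on $[t_0,\tau]$ to get $(\tilde x,\tilde v)$, and use $u$ before $t_0$ and $\tilde v$ afterwards. As $t_0\downarrow0$ we have $\|y(t_0)-\tilde x(t_0)\|_2\to0$. So the cost, the squared norm of the control and the law at time $\tau$ converge to those of the mixture.

For small $r>0$, the set $\mathcal Z$ does not meet the open convex set
\[
\mathcal O=\{l<-\ve,\ \mathsf e<1,\ \|\mathsf m\|<r\}.
\]
To see this, let $\mathsf e<1$ and $\|\mathsf m\|<r\le1$. By Lemma \ref{l:mix} we may replace the tail by one with the same law and with $\|x_2(\tau)-x_1(\tau)\|_2\le2\sqrt r$. Follow $(x_1,v_1)$ until $\tau$, and then track this tail. The result lies in $\mathcal S$. The norms in \eqref{lip} are bounded because $\mathsf e<1$. Hence \eqref{lip} and \eqref{lag} give $l\ge-C_\tau\sqrt r$, which exceeds $-\ve$ for small $r$.

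The Hahn--Banach theorem separates $\mathcal O$ from the closure of $\mathcal Z$. We obtain $\alpha,\kappa\ge0$ and a continuous linear functional $\Lambda$, not all zero, with
\[
\alpha l+\kappa\mathsf e+\Lambda(\mathsf m)\ge-\alpha\ve+\kappa+r\|\Lambda\|\qquad\text{on }\mathcal Z.
\]
At the origin this reads $\alpha\ve\ge\kappa+r\|\Lambda\|$. Thus $\alpha>0$. We normalize $\alpha=1$, and then $\kappa\le\ve$.

Apply this with $\tau=T_j\uparrow T$ and $\ve=2^{-j}$, obtaining $\kappa_j\le2^{-j}$ and $\varphi_j$. Put $\ell_j=\lambda\ell+\kappa_j|v|^2$, and define $L^j_t$ as $L_t$ with $\ell_j$ in place of $\lambda\ell$. Add a constant to $\varphi_j$ so that $\E\varphi_j(y(T_j))=\E L^j_{T_j}(y,u)$. Let first the tail, and then the initial pair, be $(y,u)$. This gives
\begin{gather}
\E\Big[\int_0^{T_j}\ell_j(y,u)\,dr+\varphi_j(y(T_j))\Big]\le\E\Big[\int_0^{T_j}\ell_j(x,v)\,dr+\varphi_j(x(T_j))\Big]+2^{-j}\quad\text{if }x(0)=y_0,\label{head}\\
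\E\varphi_j(x(T_j))\le\E L^j_{T_j}(x,v)+2^{-j}\quad\text{for every tail on }[T_j,T].\label{tail}
\end{gather}

\textsl{Step 4. Passing to the limit.} We have no uniform bound on the functions $\varphi_j$. Tracking will bound their value functions at earlier times. Let $V_j$ be the value function of Lemma \ref{l:dp} for $(\ell_j,\varphi_j,T_j)$, and put
\[
Y_j(t)=\E_t\Big[\int_t^{T_j}\ell_j(y,u)\,dr+\varphi_j(y(T_j))\Big].
\]
For $t\le T_j$, Lemma \ref{l:dp} together with \eqref{head} and \eqref{tail} yields
\begin{gather}
V_j(t,y(t))\le Y_j(t),\qquad \E[Y_j(t)-V_j(t,y(t))]\le2^{-j},\qquad \E Y_j(t)=\E L_t^j(y,u),\label{gap}\\
\E V_j(t,x(t))\le\E L_t^j(x,v)+2^{-j}\quad\text{for every tail on }[t,T].\label{tailj}
\end{gather}

Let $t\le T_0\le T_j$. Tracking $(y,u)$ from $y(t)+\xi$ changes $\E_t\int_t^T|v|^2dr$ by at most $C(\sqrt{\Gamma(t)}|\xi|+|\xi|^2)$. Put
\[
R_j(\xi)=C_0R(\Gamma(t),\xi)+C\kappa_j\big(\sqrt{\Gamma(t)}|\xi|+|\xi|^2\big).
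\]
By \eqref{track}, \eqref{gap} and \eqref{tailj},
\[
\E\big[V_j(t,y(t)+\xi)-V_j(t,y(t))-(p(t),\xi)-R_j(\xi)\big]\le2^{1-j}\qquad\forall\xi\in L^2(\F_t;\R^m).
\]
We may move the supremum over $\xi$ inside the expectation. Indeed, let $(z_i)$ be the $\R^m$-components of a countable dense subset of the hypograph of $V_j(t,\cdot)$. The supremum of $V_j(t,\cdot)$ minus any continuous function equals its supremum over $(z_i)$. Choose the best of $0,z_1-y(t),\dots,z_i-y(t)$ measurably, and use monotone convergence. So there is $\varrho_j(t)\ge0$ with $\E\varrho_j(t)\le2^{1-j}$ such that, almost surely,
\begin{equation}\label{superj}
V_j(t,x)\le V_j(t,y(t))+(p(t),x-y(t))+R_j(x-y(t))+\varrho_j(t)\qquad\forall x\in\R^m.
\end{equation}

The means $\E V_j(t,y(t))$ are bounded, by \eqref{gap}. Take expectations in \eqref{superj}, or instead integrate it in $x$ against the law of $y(t)$. This gives, with $C$ depending on $T_0$ but not on $j$,
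\begin{equation}\label{bounds}
V_j(t,x)\le C(1+|x|^2),\qquad V_j(t,y(t))\ge-C\Gamma(t)-\varrho_j(t).
\end{equation}
By \eqref{gap} and \eqref{bounds} the sequence $Y_j(t)$ is uniformly integrable. Also, for each $t$, both $\varrho_j(t)$ and $Y_j(t)-V_j(t,y(t))$ tend to zero almost surely.

Every sequence of extended real functions $f_j$ on $\R^m$ has a subsequence that hypo-converges to some $f$ \cite[Proposition 8.1 and Theorem 8.5]{DM}. This means that $\limsup f_j(x_j)\le f(x)$ whenever $x_j\to x$, and that for each $x$ some $x_j\to x$ has $f_j(x_j)\to f(x)$. Pass to a diagonal subsequence along which $V_j(T_i,\cdot)$ hypo-converges for every $i$. In \eqref{superj} with $t=T_i$, insert a sequence of the second kind converging to $y(T_i)$. It follows that $V_j(T_i,y(T_i))$ converges almost surely to the value of the hypo-limit at $y(T_i)$. So $Y_j(T_i)$ converges in $L^1$.

Pass to a further subsequence along which these $L^1$ errors are summable for every $i$. The processes $Y_j(t)+\int_0^t\ell_j(y,u)\,dr$ are martingales. Hence for every $t<T$, $Y_j(t)$ converges almost surely and in $L^1$ to some $Y(t)$, and $Y(t)+\int_0^t\lambda\ell(y,u)\,dr$ is a martingale. Along this subsequence define
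\[
V(t,x)=\limsup_{j\to\infty,\ \bar x\to x}V_j(t,\bar x).
\]
By \eqref{bounds} this is a potential, and at $t=T_i$ it is the hypo-limit. By definition $V(t,y(t))\ge Y(t)$. The limit of \eqref{superj} gives the opposite inequality, and also the bound
\begin{equation}\label{super}
V(t,y(t))=Y(t),\qquad \mathcal E_t(y(t),p(t),\xi)\le C_0R(\Gamma(t),\xi)\quad\forall\xi\in\R^m,
\end{equation}
almost surely for each $t\le T_0$. This proves the equality in 3) and the first assertion of 4).

We prove \eqref{sub}, first for $x(s)=\xi\in\R^m$. Choose $\xi_j\to\xi$ with $V_j(s,\xi_j)\to V(s,\xi)$ along a subsequence. Let $x_j$ start from $\xi_j$ with the control $v$. Lemma \ref{l:dp} gives
\[
V_j(s,\xi_j)\le\E\Big[\int_s^t\ell_j(x_j,v)\,dr+V_j(t,x_j(t))\Big].
\]
Since $x_j(t)\to x(t)$ in $L^2$, Fatou's lemma for $C(1+|x_j(t)|^2)-V_j(t,x_j(t))\ge0$ gives \eqref{sub} with $\E$ in place of $\E_s$. By independence, \eqref{sub} follows for random initial values and elementary controls. Density, upper semicontinuity and Fatou's lemma extend it to all pairs.

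Next let $(x,v)$ be a tail on $[t,T]$. We show that
\begin{equation}\label{tailV}
\E V(t,x(t))\le\E L_t(x,v),\qquad \E V(t,y(t))=\E L_t(y,u).
\end{equation}
The equality follows from \eqref{gap}. By \eqref{sub} it suffices to prove the inequality for $t=T_i$. Put
\[
V_j^K(\xi)=\sup_{\bar\xi}\big[V_j(t,\bar\xi)-K|\bar\xi-\xi|^2\big].
\]
Hypo-convergence gives $\liminf_jV_j^K\ge V(t,\cdot)$. Also
\[
V_j^K(\xi)\ge\E\big[V_j(t,y(t))-K|y(t)-\xi|^2\big]\ge-C_K(1+|\xi|^2).
\]
Apply \eqref{tailj} to the pairs that track $(x,v)$, use \eqref{lip}, and move the supremum inside as before. With $C$ depending on the tail and on $t$, but not on $j$ or $K$, we get
\[
\E V_j^K(x(t))\le\E L_t^j(x,v)+2^{-j}+\sup_{r\ge0}\big[C(r+r^2)-Kr^2\big].
\]
Let $j\to\infty$ using Fatou's lemma, and then let $K\to\infty$. This proves \eqref{tailV}. Letting $t\uparrow T$ gives \eqref{trans}.

\textsl{Step 5. The maximum condition.} Fix $T_0<T$. Write $g(r)=g(y(r),u(r))$, and similarly for $\gamma$ and $\ell$. Almost every $t\in(0,T_0)$ has the following two properties. First, with $s=t-\ve$,
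\[
\frac1\ve\,\E\int_s^t\big(|\ell(r)-\ell(t)|+|g(r)-g(t)|^2+\|\gamma(r)-\gamma(t)\|^2+\|q(r)-q(t)\|^2\big)dr\to0 .
\]
This is Lebesgue's differentiation theorem for Bochner integrals. Secondly, the nondecreasing functions $r\mapsto\E(\Gamma(r)-K)^+$, $K\in\mathbb N$, are differentiable at $t$.

Fix such a $t$, a point $v\in\mathcal U$, an integer $K$, and an event $F\in\F_t$ contained in $\{\Gamma(t)<K\}$. The events $F_\ve=\{\PP(F|\F_s)>\frac12,\ \Gamma(s)\le K\}$ satisfy $1_{F_\ve}\to1_F$ in probability. The process $(\Gamma-K)^+$ is a submartingale that vanishes on $F_\ve$ at time $s$. Hence, for small $\ve$,
\begin{equation}\label{Gam}
\E[(\Gamma(t)-K)^+;F_\ve]\le\E(\Gamma(t)-K)^+-\E(\Gamma(s)-K)^+\le C_1\ve .
\end{equation}
By Young's inequality, for each $\theta>0$ there is $C_2=C_2(K,\theta)$ such that
\begin{equation}\label{young}
C_0R(\Gamma,\xi)\le C_2|\xi|^2+\theta(\Gamma-K)^+\qquad\forall\,\Gamma\ge0,\ \xi\in\R^m .
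\end{equation}

Let $x$ start from $y(s)$ at time $s$ with the constant control $v$, and put $\delta=x(t)-y(t)$. Then $\E\sup_{[s,t]}|x-y|^2=O(\ve)$. Lemma \ref{l:short} applies to $z_\ve=(x(t),y(t),p(t))$, with $z=(y(t),y(t),p(t))$ and $\zeta=(\gamma(y(t),v),\gamma(t),q(t))$. It therefore also applies to $\delta$. Abbreviate $\mathcal E(\xi)=\mathcal E_t(y(t),p(t),\xi)$, and let $\mathcal P(\xi)$ be defined likewise.

We first check that the integrals in \eqref{max} make sense. Let $\mathsf k(y,p)\in[0,\infty]$ be the infimum of those $\Gamma\ge0$ for which
\[
V(t,x)\le V(t,y)+(p,x-y)+C_0R(\Gamma,x-y)\qquad\forall x\in\R^m .
\]
This condition is closed in $(y,p,\Gamma)$, so $\mathsf k$ is lower semicontinuous. Where $\mathsf k$ is finite, so is $V(t,y)$. By \eqref{super}, $\mathsf k(y(t),p(t))\le\Gamma(t)$. Lemma \ref{l:short}(c) for $f=-(\mathsf k-K)^+$, together with \eqref{Gam} and $E\uparrow\R^n\setminus\{0\}$, gives
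\[
\E\Big[\int(\mathsf k(\hat y,\hat p)-K)^+d\nu;F\Big]\le C_1 .
\]
So on $F$ the value $V(t,\hat y)$ is finite $\nu$-almost everywhere, and for all $\xi$
\begin{equation}\label{dom}
\mathcal E_t(\hat y,\hat p,\xi)\le C_2(K,1)|\xi|^2+(\mathsf k(\hat y,\hat p)-K)^+,\qquad \mathcal P(\xi)\le2C_2(K,1)|\xi|^2 .
\end{equation}
Both integrands in \eqref{max} therefore have integrable positive parts on $F$.

By 3), the conditional expectation given $\F_s$ of
\[
\int_s^t\lambda[\ell(x,v)-\ell(y,u)]\,dr+(p(t),\delta)+\mathcal E(\delta)
\]
is nonnegative. Apply It\^o's formula to $(p,x-y)$. The term $\E\int_s^t|\Ham_x||x-y|\,dr$ is $o(\ve)$. The choice of $t$ then gives
\begin{equation}\label{basic}
0\le\E[\triangle\Ham(t;v);F]+\limsup_\ve\ \ve^{-1}\E[\mathcal E(\delta);F_\ve].
\end{equation}
We split the last expectation according to $\Omega_\ve$, for a set $E$ with $\nu(E)<\infty$.

Consider first the complement of $\Omega_\ve$. For $M>0$ put
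\[
\phi_j(\xi)=(-j)\vee\sup_{0<\rho<1/j,\ \bar\xi\in\R^m}\Big[\min\{\rho^{-2}\mathcal E(\rho\bar\xi),C_2M\}-j|\bar\xi-\xi|\Big].
\]
These functions are bounded and $j$-Lipschitz, and they decrease to $\min\{\frac12\mathcal P,C_2M\}$. They are $\F_t$-measurable: after the substitution $x=y(t)+\rho\bar\xi$, they are suprema of continuous functions of $(y(t),Y(t),p(t))$. By \eqref{super} and \eqref{young}, for $\ve<j^{-2}$,
\[
\ve^{-1}\mathcal E(\delta)\le\phi_j(\delta/\sqrt\ve)+C_2(|\delta|^2/\ve-M)^++\theta\ve^{-1}(\Gamma(t)-K)^+ .
\]
Use Lemma \ref{l:short}(b) and \eqref{Gam}. Let $j\to\infty$, and then let $M\to\infty$ using Lemma \ref{l:short}(a). We find
\begin{equation}\label{nojump}
\limsup_\ve\ \ve^{-1}\E[\mathcal E(\delta);F_\ve\setminus\Omega_\ve]
\le\frac12\E\Big[\int\mathcal P(\triangle\sigma w)\,\mathcal N(dw);F\Big]+2C_2\E\int_{E^c}|\triangle c|^2d\nu+\theta C_1 .
\end{equation}

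On $\Omega_\ve$ we need a lower semicontinuous substitute for $V(t,y)$. Put
\[
\tilde V(y,p)=\sup_x\big[V(t,x)-(p,x-y)-C_2|x-y|^2\big].
\]
This function is lower semicontinuous. It is at least $V(t,y)$, and at least $-C(1+|y|^2+|p|^2)$. So Lemma \ref{l:short}(c) applies to
\[
f(x,y,p)=V(t,x)-\tilde V(y,p)-(p,x-y),
\]
and $f(x,y,p)\le\mathcal E_t(y,p,x-y)$ wherever $V(t,y)$ is finite. By \eqref{super} and \eqref{young}, $\tilde V(y(t),p(t))\le V(t,y(t))+\theta(\Gamma(t)-K)^+$. Hence $\mathcal E(\delta)\le f(z_\ve)+\theta(\Gamma(t)-K)^+$, and
\begin{equation}\label{jump}
\limsup_\ve\ \ve^{-1}\E[\mathcal E(\delta);F_\ve\cap\Omega_\ve]\le\E\Big[\int_E\mathcal E_t(\hat y,\hat p,\triangle c)\,d\nu;F\Big]+\theta C_1 .
\end{equation}

Insert \eqref{nojump} and \eqref{jump} into \eqref{basic}. Let $E\uparrow\R^n\setminus\{0\}$, and then let $\theta\downarrow0$. The left side of \eqref{max} has nonnegative integral over $F$. Since $F$ and $K$ are arbitrary, \eqref{max} holds almost surely for all $v$ in a countable dense subset of $\mathcal U$. The functions $\mathcal P_t$ and $\mathcal E_t$ are upper semicontinuous in $\xi$, and $v\mapsto(\triangle\sigma,\triangle c)$ is norm continuous. By \eqref{dom} and Fatou's lemma, the left side of \eqref{max} is upper semicontinuous in $v$. So \eqref{max} holds for all $v$, and it forces both integrals to be finite.

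\textsl{Step 6. The converse.} Let $(x,v)$ satisfy \eqref{cons} with $x(0)=y_0$. Take $s=0$ in 3), let $t\uparrow T$ and use \eqref{trans}. This gives $\E L_0(y,u)=V(0,y_0)\le\E L_0(x,v)$. Therefore
\[
\lambda\,[J(v,y_0)-J(u,y_0)]\ge-\big(\mu,\E G(y_0,x(T))-\E G(y_0,y(T))\big)\ge0 ,
\]
and $\lambda>0$ gives the assertion. $\Box$

\medskip
\noindent\textbf{Remark 4.1.} Let $m'=m_a=0$. Then tracking does not change the control, and Step 1 only patches together copies of given controls. It can therefore be carried out within the smaller admissible classes of \cite{Lin} or \cite{MMT}, which require higher moments. Inequality \eqref{lag} then extends to all our controls by density. So the necessary conditions also hold for controls that are optimal only in those classes.

\medskip
\noindent\textbf{Remark 4.2.} We compare \eqref{max} with \cite{MMT}. Let $m'=k=0$ and $D=\{y_0\}$. Let $\Phi_t(\xi)$ be the conditional cost, given $\F_t$, of using $u$ from the state $\xi$. Every pair is now a tail. By \eqref{tailV} and Lemma \ref{l:dp}, $V(t,\xi)\le\Phi_t(\xi)$, with equality at $y(t)$.

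Under the hypotheses of \cite{MMT}, $\Phi$ is twice continuously differentiable in $\xi$ and c\`adl\`ag with values in $C(\R^m)$. Their condition \cite[(1.4)]{MMT} is \eqref{max} with $V(t,\cdot)$ replaced by $\Phi_t$ in the Gaussian term, and by the field just after the jump in the jump term. The first replacement can only increase the left side. So can the second. Indeed, for each $t$ the variable $Z(t)=(y(t),\Phi_t)$ lies almost surely in the closed set
\[
\{(y,\phi):\ V(t,\cdot)\le\phi,\ \ \phi(y)\le V(t,y)\}.
\]
It remains to see that the value of $Z$ after a jump lies in the support of $\Law(Z(t))$ for $dt\otimes\PP\otimes\nu$-almost every $(t,\omega,e)$. Let $O$ belong to a countable base of open sets. By right continuity, almost surely $Z(t)\notin O$ at all times $t$ with $\PP(Z(t)\in O)=0$. The compensation formula transfers this to the values after a jump. Hence \eqref{max} implies the condition of \cite{MMT}, which is that of Peng when $\nu=0$.

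\medskip
\noindent\textbf{Example 4.1 (no differentiable terminal multiplier).} Let $m=m'=T=1$, $k=0$, $h=0$, $D=\{0\}$ and $\mathcal M=\{\delta_0\}$. For one fixed Teugels martingale take
\[
dx=a\,dt+b\,dH^{\bm p},\qquad b\in\{0,1\},\qquad\ell=a^2-2b .
\]
Let $u$ be given by $a=-y(t-)/(1-t)$ and $b=1_{\{t\le1/2\}}$, so that $y(t)=(1-t)\int_0^{t\wedge1/2}(1-r)^{-1}dH^{\bm p}$. Put
\[
V(t,x)=\frac{x^2}{1-t}+\int_t^1\min\Big\{0,\frac1{1-r}-2\Big\}dr .
\]
It\^o's formula and completion of the square give 3) with $\lambda=1$. A tail has $x(t)=-\E_t\int_t^1a\,dr$, so $\E x(t)^2/(1-t)\le\E\int_t^1a^2dr\to0$. This gives 5), and $u$ is optimal. Condition \eqref{max} forces $p=-2a$. The limit of $p$ at time $1$ is thus a nonconstant random variable, although $y(1)=0$. So no normal multiplier rule with a terminal condition $p(T)=\varphi_x(y(T))$ can hold.

\medskip
\noindent\textbf{Example 4.2 (the improvement in Remark 4.2 is strict).} Let $X$ consist of a Brownian motion and an independent Poisson process. Take $m=T=1$, $m'=k=0$, $D=\{0\}$ and
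\[
dx=v_1\,dt+v_2\,dH^{\bm p},\qquad v\in\R\times\{0,1\},\qquad\ell=v_1^2-\tfrac34v_2 .
\]
Let $h$ be smooth with compact support, and equal to $x^2$ on an open interval containing $0$ and the jump size of $H^{\bm p}$. For $u=0$ we have $p=0$, $q=0$ and $\Phi_t=h$. The condition of \cite{MMT} reads $v_1^2+\frac14v_2\ge0$, and it holds.

On the other hand, 3) and 5) imply \eqref{tailV}. With the constant control $(-\xi/(2-t),0)$, this gives $V(t,\xi)\le\xi^2/(2-t)$ on that interval, and $V(t,0)=0$. At $v=(0,1)$ the left side of \eqref{max} is then at most $(2-t)^{-1}-\frac34$, which is negative for $t<\frac23$. So Theorem \ref{main} rejects $u=0$.

\medskip
\noindent\textbf{Example 4.3 (Assumption \ref{a:noise}(ii) is necessary).} Let $\Sigma=0$ and let $\nu$ be finite. Take $m=2$, $m'=0$, $D=\{(0,1)\}$, $\ell=0$ and
\[
dx_1=v\,dt,\quad v\in[-1,1],\qquad dx_2=-x_2(t-)\int N(dt,de).
\]
Let $h=-x_2x_1^2$ and $G=x_2x_1$, both cut off smoothly outside a large ball, and let $Q=\{0\}$. Then $x_2(T)$ is the indicator of the event that no jump occurs. This event has a probability $\vartheta>0$, and on it $x_1(T)$ equals a constant $\alpha\in[-T,T]$. So $J=-\vartheta\alpha^2$ and $\E G=\vartheta\alpha$, and $u=0$ is optimal. As in Step 6, assertions 3) and 5) would give $-\lambda\alpha^2+\mu\alpha\ge0$ for all $|\alpha|\le T$. This forces $\lambda=\mu=0$, contrary to 1).

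\medskip
\noindent\textbf{Example 4.4 (controllability cannot simply be dropped).} Let $dx=v\,dt$ with $v\in[0,1]$, and let $D=\{0\}$, $k=0$, $h=0$ and $\ell=-\sqrt v$. Prescribe the terminal law $\delta_0$. The only feasible control is $u=0$. With $\lambda=1$, condition \eqref{max} would read $p(t)v-\sqrt v\ge0$ for all $v\in[0,1]$, which is impossible.

\section{Conclusions}

Under Assumptions \ref{a:noise}, \ref{a:reg} and \ref{a:str}, we have proved a maximum principle for systems driven by multidimensional Teugels martingales in which the terminal law of a controllable block may be prescribed. The adjoint equation holds on $[0,T)$, and a deterministic potential replaces both the terminal multiplier of the law constraint and the second-order adjoint process. The law constraint does not enter the nontriviality condition. When the block is empty, the result is a corrected form of the principle of \cite{Lin}, and it is stronger than that of \cite{MMT} where both apply. Random coefficients, jump coefficients that are Lipschitz only in $L^2(\nu)$, and law constraints without the drift control of Assumption \ref{a:str} are not treated. For compound Poisson noise the theorem as stated is false, and we have not studied which weaker conclusions survive.

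\end{document}
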